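# Probabilistic Propositional Planning: A Short Proof of EXPTIME-Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding whether a fully observable probabilistic planning problem, written as sequential-effect trees, has a sufficiently reliable plan of any length is known to be EXPTIME-complete. The standard hardness proofs rest on earlier theorems about games or alternating machines. This paper gives a short proof that starts from the definition of EXPTIME. A deterministic computation is rewritten as a sequence in which each term is determined by two earlier ones. The planner justifies a claim about a term by naming those two, and a coin toss decides which of them it must justify next. The construction has one counter, one coin, and one kind of action. A small variation proves the same result for independent effects and for full tables, even when each proposition depends on at most two values from the previous state.

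## Introduction

When actions have random outcomes, a planner must prepare for many futures at once, and this is reflected in the complexity of planning. Plan existence is PSPACE-complete in deterministic propositional domains (Bylander 1994). Littman (1997) showed that it is EXPTIME-complete in probabilistic domains described by sequential-effect trees (ST).

The upper bound is a routine application of linear programming, but the usual arguments for the lower bound have several stages. Littman reduces from the formula game $G_4$, which requires encoding turns, evaluating a formula, and reasoning about plays that never end. The hardness of $G_4$ (Stockmeyer & Chandra 1979) depends in turn on the theorem that alternating polynomial space equals EXPTIME (Chandra, Kozen, & Stockmeyer 1981). Rintanen (2004) removes a stage by simulating alternating machines in nondeterministic planning domains. His reduction is direct, but the passage from exponential time to polynomially many propositions is still made by the alternation theorem. Lusena, Goldsmith, and Mundhenk (2001) treat a related problem with rewards, starting from the hardness of succinct circuit evaluation.

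This paper gives a proof that uses no earlier hardness theorem. The idea behind it is old. Chandra et al. check a computation backward, with one player naming the predecessors of a tape cell and the other choosing which to challenge. Papadimitriou and Tsitsiklis (1987) let chance make such choices in a Markov decision process (MDP). The closest argument is the one Jančar, Osička, and Sawa (2023) give for countdown games. They address the whole computation with a single counter, as we do; their players challenge one of three predecessors and finish with a phase that checks the initial configuration. Parfenov and Vyalyi (2026) prove EXPTIME-completeness results for evaluating finite-valued recurrences.

Our contribution is to put this argument in a form that can be written down immediately as a planning problem. There are two predecessors, so one coin suffices. Their distances are powers of two, so the only arithmetic is decrementing. All initial values are the same, so the goal test does the work of the final phase. No tape, head, turn, or formula has to be maintained.

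After some definitions, the next section turns computations into recurrences. The section after it proves the completeness theorem for ST. The last technical section, which that proof does not need, extends the theorem to three other representations.

### Basic Definitions

We use the model of Littman (1997). A planning problem has $n$ *propositions*, and a *state* is the set of those that are true. The problem specifies an *initial state*, a *goal set* of propositions, and a list of *actions*. A *goal state* is one that contains the goal set.

In ST, an action lists the propositions it can change, in order, with a decision tree for each. A tree may test the *old* value of any proposition and the *new* value of any proposition earlier in the list. A leaf either leaves the proposition unchanged or gives the rational probability that it becomes true.

A *plan* selects each action on the basis of the states seen so far. Given a planning problem and a rational threshold $\theta$, the *plan-existence* problem asks whether some plan eventually reaches a goal state with probability at least $\theta$. EXPTIME is the class of languages decided by deterministic Turing machines in time $2^{\mathrm{poly}(|w|)}$ on input $w$. Hardness refers to polynomial-time many-one reductions.

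For the upper bound only, we use the following textbook fact (Baier & Katoen 2008, Section 10.6.1). In an explicitly listed finite MDP with rational transition probabilities, the supremum over all plans of the probability of reaching a given set of states is attained, and it can be computed exactly in polynomial time by linear programming.

## Computations as Recurrences

This section shows that the outcome of an exponential-time computation can be read from one term of a simple sequence. Given a finite alphabet $\Sigma$ containing a symbol $\#$, a function $f:\Sigma\times\Sigma\to\Sigma$, and a positive integer $N$, define

$$z_k=\#\quad(k<0),\qquad\qquad z_k=f(z_{k-1},z_{k-N})\quad(k\ge 0).\tag{1}$$

To obtain such a sequence from a machine, we lay its configurations end to end and slide a three-cell window along them. The previous window supplies two cells of the current one, and a window one configuration back determines the third.

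**Lemma 1** *Let $L$ be in EXPTIME. From a word $w$, one can compute in polynomial time an alphabet $\Sigma$, a table for $f$, a symbol $a^*\in\Sigma$, and binary numbers $N=2^m$ and $0\le K<N^2$ such that $w\in L$ if and only if $z_K=a^*$.*

**Proof:** Fix an exponential-time deterministic machine for $L$ with one two-way infinite tape, and build $w$ into its finite control. The resulting machine has polynomial size and starts at cell $0$ of a blank tape. It writes $w$, decides it, erases the tape, and then idles at cell $0$ in state *yes* or *no*. Choose $m\ge2$, polynomial in $|w|$, so that it begins idling after fewer than $h=2^{m-1}$ steps. Put $N=2h$.

Let $C(t,i)$ be the content of cell $i$ at time $t$: a tape symbol, paired with the machine's state if the head is there. Let $\Gamma$ be the set of tape symbols and such pairs, and let $\sqcup$ be the blank. Set $C(t,i)=\sqcup$ for $t<0$. The machine's rules give a function $\delta:\Gamma^3\to\Gamma$, with $\delta(\sqcup,\sqcup,\sqcup)=\sqcup$, such that

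$$C(t,i)=\delta\bigl(C(t-1,i-1),\,C(t-1,i),\,C(t-1,i+1)\bigr)\qquad\text{for }(t,i)\ne(0,0).$$

Every integer can be written uniquely as $t(N+1)+i$ with $|i|\le h$, so we can define $y_{t(N+1)+i}=C(t,i)$. This equation also holds for $|i|=h+1$: the head never reaches cells $\pm h$, so both sides are blank. Hence $y_k=\sqcup$ for $k<0$, and

$$y_k=\delta(y_{k-N-2},\,y_{k-N-1},\,y_{k-N})\qquad\text{for }k>0.$$

Now let $\Sigma=\Gamma^3\cup\{\#\}$. Put $z_k=(y_{k-2},y_{k-1},y_k)$ for $k\ge0$ and $z_k=\#$ for $k<0$. With the convention $\delta(\#)=\sqcup$, the last display says that $y_k=\delta(z_{k-N})$ for all $k>0$. Therefore Equation 1 holds with

$$f(\#,c)=\bigl(\sqcup,\sqcup,C(0,0)\bigr),\qquad f\bigl((b_1,b_2,b_3),c\bigr)=\bigl(b_2,b_3,\delta(c)\bigr),$$

where the first rule applies at $k=0$ and the second at $k>0$.

Finally, take $K=h(N+1)<N^2$. The window $z_K$ shows cells $-2,-1,0$ at time $h$, so it equals $a^*=(\sqcup,\sqcup,(\sqcup,\mathit{yes}))$ exactly when $w\in L$. Since $\Gamma$ has polynomial size, all of the output can be written in polynomial time. □

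## Plan Existence

This section turns the question "is $z_K=a^*$?" into a planning problem. A state holds a claim that $z_k=a$. The planner defends the claim by naming $b$ and $c$ with $f(b,c)=a$, and a coin toss replaces it with either $z_{k-1}=b$ or $z_{k-N}=c$. A true claim can be defended with two true claims, whereas every defense of a false claim contains a false one. Once the index is negative, the goal test checks that the claimed symbol is $\#$.

**Theorem 1** (Littman 1997) *Plan existence is EXPTIME-complete for planning problems represented in ST. Hardness holds already for $\theta=1$.*

**Proof:** We give the upper bound first and then the reduction.

List the $2^n$ states. The probability that an action takes one given state to another is a product of at most $n$ numbers, found by following its trees. The explicit MDP can thus be written in exponential time. By the textbook fact above, we can then compute the best achievable success probability in exponential time and compare it with $\theta$.

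For hardness, let $L$ be in EXPTIME and apply Lemma 1 to a word $w$. The propositions are coin, counter bits $x_0,\ldots,x_{2m}$, and one proposition $[a]$ for each $a\in\Sigma$. For $-N\le k\le K$, write $\langle k,a\rangle$ for a state in which $[a]$ is the only true symbol proposition and the counter holds $k$ modulo $2^{2m+1}$, with $x_0$ the lowest bit. The value of coin is immaterial. In this range, $x_{2m}$ is true exactly when $k<0$.

We start in $\langle K,a^*\rangle$ and take $\{x_{2m},[\#]\}$ as the goal set. For each $b,c\in\Sigma$ there is an action **defend**$(b,c)$ with the following trees, in order. Tests of coin read its new value, and all other tests read old values.

1. **coin** becomes true with probability $1/2$.
2. **$x_i$:** Test coin, and let $j=0$ if it is true and $j=m$ if it is false. Negate $x_i$ if $i\ge j$ and $x_j,\ldots,x_{i-1}$ are all false. Otherwise leave it unchanged.
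3. **$[a]$:** If $x_{2m}$ is true or $[f(b,c)]$ is false, make $[a]$ false. Otherwise make it true exactly when coin is true and $a=b$, or coin is false and $a=c$.

Each tree in item 2 consists of two chains of $O(m)$ tests, and together these trees subtract $2^j$ from the counter. Each tree in item 3 has three tests. With $|\Sigma|+2m+2$ propositions and $|\Sigma|^2$ actions, the problem can be built in polynomial time.

If $k\ge0$ and $f(b,c)=a$, then **defend**$(b,c)$ takes $\langle k,a\rangle$ to $\langle k-1,b\rangle$ or $\langle k-N,c\rangle$, each with probability $1/2$. In every other case it makes all the symbol propositions false. They then stay false, and the goal is unreachable.

Call a state *winning* if some plan reaches the goal from it with probability 1. We show by induction on $k$ that

$$\langle k,a\rangle\text{ is winning}\iff a=z_k.\tag{2}$$

Suppose $k<0$, so that $z_k=\#$. If $a=\#$, the state is a goal state. Otherwise it is not, and every action makes the goal unreachable.

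Suppose $k\ge0$. The state is not a goal state, so it is winning exactly when there are $b,c$ with $f(b,c)=a$ for which both $\langle k-1,b\rangle$ and $\langle k-N,c\rangle$ are winning. By induction, these two states are winning exactly when $b=z_{k-1}$ and $c=z_{k-N}$. Suitable $b,c$ therefore exist exactly when $a=f(z_{k-1},z_{k-N})=z_k$.

By Equation 2 and Lemma 1, the initial state is winning if and only if $w\in L$. □

## Other Representations

Littman (1997) considers three relatives of ST. In SF, each tree is replaced by a full table over the values on which the proposition depends. In IT and IF, the trees or tables may read only old values, so the effects of an action are independent. He transfers hardness to these representations through a general simulation. For our problem it is enough to toss the coin one step before using it and to let the planner say how many counter bits to negate.

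**Theorem 2** *Plan existence is EXPTIME-complete for each of IF, IT, SF, and ST. Hardness holds with $\theta=1$ even if every table or tree reads at most two values, both old.*

**Proof:** The upper bound is proved as before. For hardness, keep the propositions above and add an initially false proposition $[b,c]$ for each $b,c\in\Sigma$. Replace **defend** by two kinds of actions, whose requirements we enforce below.

1. **propose**$(b,c)$ requires that $x_{2m}$ be false and $[f(b,c)]$ be true. It makes $[f(b,c)]$ false and $[b,c]$ true, and tosses coin.
2. **follow**$(b,c,e,i)$ is defined for each truth value $e$ and each $i$ with $j\le i\le 2m$, where $(j,a)=(0,b)$ if $e$ is true and $(j,a)=(m,c)$ otherwise. It requires that $[b,c]$ be true, that coin equal $e$, that $x_j,\ldots,x_{i-1}$ be false, and, if $i<2m$, that $x_i$ be true. It makes $[b,c]$ false and $[a]$ true, and negates $x_j,\ldots,x_i$.

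For each proposition $p$ introduced so far, add a proposition ok-$p$ to the initial state and the goal set. (These play the role of Littman's no-error flag.) An action that requires a value of $p$ makes ok-$p$ true exactly when ok-$p$ was true and $p$ had that value. Other actions leave ok-$p$ alone. Violating a requirement thus makes the goal unreachable. Every update reads at most two old values, so the problem can be written in polynomial time in all four representations.

In $\langle k,a\rangle$, the actions whose requirements hold are the **propose**$(b,c)$ with $f(b,c)=a$ if $k\ge0$, and there are none if $k<0$. Such an action leads to a non-goal state in which exactly one action has its requirements met. That action is a **follow**, and it produces $\langle k-1,b\rangle$ or $\langle k-N,c\rangle$ according to the coin. These are the transitions in the proof of Theorem 1, so Equation 2 holds again. □

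## Discussion

This paper derives the EXPTIME-hardness of probabilistic plan existence from two observations. A computation obeys a recurrence with two predecessors, and a false claim about such a recurrence cannot be defended with two true ones.

Every execution of the problem in Theorem 1 succeeds or fails for good within $K+2$ actions, which is why no argument about infinite play is needed. The induction also uses nothing about the coin except that both outcomes are possible. It therefore proves hardness equally for fully observable nondeterministic domains in which a plan must succeed on every execution.

We have not reproved Littman's two other results, the PSPACE-completeness of the polynomial-horizon problem and the expressive equivalence of the four representations. Neither is used here.
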